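\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Discrete Convergent Consistency\\ Versus Embedding Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete convergent consistency transformation shortens the long distances
in a cluster by a larger percentage than the short ones. We ask how many
dimensions this takes. For a sufficiently dense finite cluster in $\R^m$,
$m\ge2$, the answer is exactly $m(m+3)/2$: in every lower dimension only
uniform scaling is possible. For $n$ random points of a ball, an effect that
does not vanish as $n$ grows takes $\Theta((\log n/\log\log n)^{m-1})$
dimensions.
\end{abstract}

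\section{Introduction}

Kleinberg \cite{Kleinberg} showed that no clustering function is at once
rich, scale-invariant and consistent. \emph{Consistency} demands that the
clustering $\Gamma$ of a set $S$ be kept when the distance $d$ is replaced by
a distance $d'$ which is no larger within clusters and no smaller between
them.

K{\l}opotek \cite{Source} proposed a way to reconcile weakened forms of these
axioms with $k$-means, that is, with the minimization of
\[
Q(\Gamma,d)=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{x,y\in C}d(x,y)^2 .
\]
He requires wide gaps between the $k$ clusters, each of which has at least
two points. \emph{Variational} separation means that all squared distances
between clusters exceed $2Q$. \emph{Residual} separation means that they
exceed $4Q-2(|S|-k-1)\sigma^2$, where $\sigma$ is the lowest distance in $S$.
He also admits only \emph{discrete convergent} consistency transformations,
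under which a shorter distance within a cluster loses a smaller percentage of
its length than a longer one.

Two remarks in \cite{Source} prompt this note. The first is that a convergent
transformation of a continuous cluster is a mere scaling, while a discrete
cluster should leave more freedom. The second is that the transformed data,
made Euclidean by adding a constant to the squared distances, often have high
dimension. How many dimensions does the extra freedom cost?

Our main contribution is the exact answer. Let $m\ge2$.
\begin{itemize}
\item Every finite cluster in $\R^m$ has a strictly convergent image in
dimension $m(m+3)/2$, however many points it has (Theorem~\ref{th:bend}).
\item If the cluster is connected and dense enough in some ball, then every
convergent image of lower dimension is exactly a scaled copy
(Theorem~\ref{th:exact}).
\item For $n$ random points of a ball, departing from a scaled copy by a
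small fixed amount is possible in dimension of order
$(\log n/\log\log n)^{m-1}$, and in no dimension of smaller order
(Theorem~\ref{th:visible}).
\end{itemize}

Section~\ref{sec:prev} reviews related results.
Section~\ref{sec:bend} gives the construction.
Section~\ref{sec:approx} shows that convergent images of low dimension are
nearly scaled copies. This alone does not give the threshold, so in
Section~\ref{sec:exact} we apply the same tools to the remaining deviation.
Section~\ref{sec:visible} treats random clusters.
Sections~\ref{sec:discussion} and~\ref{sec:conclusions} discuss the results
and list open problems.

\section{Previous Work}\label{sec:prev}

Convergent consistency, and its collapse in the continuous limit, are due to
M.~A.~K{\l}opotek and R.~A.~K{\l}opotek \cite{Limit}; see also
\cite{Continuous}. The latter paper shows that inner consistency is vacuous
in a fixed Euclidean space with sufficiently many clusters. There the
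rigidity comes from the distances between clusters being held fixed, whereas
here no distance is prescribed. The discrete transformation was introduced in
\cite{Source}, and a variant comparing only pairs with a common point in
\cite{Wide}. Repair by an additive constant goes back to Lingoes
\cite{Lingoes} and was applied to clustering in \cite{Roth,Trick}.

Heitzig \cite{Heitzig} proved that for $m\ge2$ every continuous map
$\R^m\to\R^D$ preserving equality of distances is a similarity, whatever $D$
is. Thus no threshold appears for the whole space. Le~Donne, Rajala and
Walsberg \cite{Snowflake} proved that for fixed $0<a<1$ the transform $d^a$
of a metric embeds in a given finite dimension only if the number of points
is bounded. In our problem the transform may depend on the data and may be
arbitrarily close to a scaling.

For finite samples the closest results concern ordinal embedding.
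Kleindessner and von Luxburg \cite{KvL} and Arias-Castro \cite{AC} showed
that a map from a dense sample of a domain in $\R^m$ into $\R^m$ which
preserves the order of distances is close to a similarity. We allow a larger
target dimension, and below the threshold our conclusion is exact.

The number $m(m+3)/2$ has a precedent in differential geometry. O'Neill
\cite{ONeill} showed that if a flat $m$-manifold in Euclidean space has the
same nonzero normal curvature in all directions at a point, then its first
normal space there has dimension $m(m+1)/2$. Our rank count in
Theorem~\ref{th:flat}(a) is a form of his observation. Our task is to make it
apply to finite sets, with no smoothness and with only inequalities given. We
also use three standard tools: the trace bound on rank (see \cite{Alon}),
stability of trilateration (see \cite{AJP}) and Schoenberg's radial kernels
\cite{Schoenberg}. The versions we need are proved below.

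\section{Quadratic Cluster Bending}\label{sec:bend}

Let $C\subset\R^m$ be finite and let $Y:C\to\R^D$ be injective. For a pair
$e=\{x,y\}$ of distinct points of $C$ write
\[
d(e)=|x-y|,\qquad d'(e)=|Y(x)-Y(y)|,\qquad \rho(e)=d'(e)^2/d(e)^2 .
\]
We call $d(e)$ the length of $e$.

\begin{definition}
The map $Y$ is \emph{convergent} if $d(e)<d(f)$ implies $\rho(e)\ge\rho(f)$.
It is \emph{strictly convergent} if $d(e)<d(f)$ implies both
$\rho(e)>\rho(f)$ and $d'(e)<d'(f)$. It is a \emph{similarity} if $\rho$ is
constant.
\end{definition}

Our lower bounds assume only the weak notion and our constructions satisfy
the strict one. So it does not matter whether the condition of \cite{Source}
is read with weak or strict inequalities, or whether the order of unequal
distances must be kept. The requirement $d'\le d$ can always be met by
scaling.

\begin{theorem}\label{th:bend}
Every finite $C\subset\R^m$ with $|C|\ge2$ has a strictly convergent map into
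$\R^{m(m+3)/2}$ with $\max_e\rho(e)=1$.
\end{theorem}

\begin{proof}
Choose $a>0$ with $2\sqrt2\,a+ma^2=1$ and put
\[
u(x)=|x|^2x,\qquad z(x)=\sqrt2\,xx^T+a|x|^2I .
\]
The values of $z$ lie in the space of symmetric matrices, of dimension
$m(m+1)/2$. In the Frobenius inner product,
$\ip{z(x)}{z(y)}=2\ip xy^2+|x|^2|y|^2$. Expanding both sides gives
\[
4\ip{u(x)-u(y)}{x-y}-|z(x)-z(y)|^2=|x-y|^4 .
\]
Hence the map $Y(x)=(x-2t\,u(x),\ \sqrt t\,z(x))$ satisfies
\[
d'(e)^2=d(e)^2-t\,d(e)^4+4t^2|u(x)-u(y)|^2 .
\]
So $\rho(e)=1-t\,d(e)^2$ up to a term of order $t^2$. There are finitely many
pairs, so $Y$ is injective and strictly convergent for small $t>0$. Scale it
so that $\max\rho=1$.
\end{proof}

\section{Approximate Cluster Rigidity}\label{sec:approx}

From now on $m\ge2$. The positive constants $c,c_1,c_2,\dots$ and the
constants in $O(\cdot)$, $\lesssim$, $\gtrsim$, $\asymp$ depend on $m$ only.
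The value of $c$ may change between occurrences. Let $B$ be the closed unit
ball of $\R^m$ and $B'=0.9B$. The unit sphere $\Sph$ carries its uniform
probability measure.

\begin{definition}
A finite set $C\subset B$ is an \emph{$\varepsilon$-net} if every point of
$B$ is within $\varepsilon$ of $C$. The \emph{distortion} of $Y$ is
\[
\delta(Y)=\min_{\lambda\ge0}\
\frac{\max_e|d'(e)^2-\lambda d(e)^2|}{\max_e d'(e)^2}\in[0,1].
\]
\end{definition}

The distortion vanishes exactly for similarities. In this section $C$ is an
$\varepsilon$-net, with $\varepsilon\le1/100$ sufficiently small in terms of
$m$. Fix a Borel nearest-point map $\pi:B\to C$. Functions on $C$ or
$C\times C$ are extended to $B$ or $B\times B$ by composition with $\pi$. For
a finite signed measure $\mu$ on $B$, let $\|\mu\|$ be its total variation
and $Y[\mu]=\int Y\,d\mu$. If $\mu,\nu$ have total mass zero, then
\begin{equation}\label{eq:polar}
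\ip{Y[\mu]}{Y[\nu]}=-\frac12\iint|Y(x)-Y(y)|^2\,d\mu(x)\,d\nu(y).
\end{equation}

\begin{definition}
A symmetric function $K:C\times C\to[-1,1]$ with zero diagonal is a
\emph{monotone kernel} if $\theta(e)=K(e)/d(e)^2$ satisfies
$\theta(e)\ge\theta(f)$ whenever $d(e)<d(f)$.
\end{definition}

Such a kernel is nearly a function of the distance. Let $\omega_\tau(t)$ be
the oscillation (maximum minus minimum) of $K$ over the window
\[
\{(x,y)\in C\times C:\ t-\tau\le|x-y|\le t+\tau\},
\]
and zero if the window is empty.

\begin{theorem}\label{th:osc}
For a monotone kernel and $0<\tau\le1$ we have
\[
\iint_{B\times B}\omega_\tau(|x-y|)\,dx\,dy\lesssim\tau .
\]
Moreover, there is a Borel function $h:[0,2]\to[-1,1]$ with
\begin{equation}\label{eq:radial}
\iint_{B\times B}\bigl|K(x,y)-h(|x-y|)\bigr|\,dx\,dy\lesssim\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
As $m\ge2$, the first integral is $\lesssim\int_0^2t\,\omega_\tau(t)\,dt$.
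The range $t\le2\tau$ contributes $O(\tau)$. Let $a=2^j\tau\le2$ with $j\ge1$
and let $t\in[a,2a]$. Pairs in the window have lengths in $[a/2,3a]$, so
$|\theta|\le4/a^2$ there. If $\vartheta(t)$ is the oscillation of $\theta$
over the window, then
\[
\omega_\tau(t)\lesssim\tau/a+a^2\vartheta(t).
\]
Windows with centres in $[a,2a]$ spaced $3\tau$ apart are disjoint. By
monotonicity their values of $\vartheta$ add up to at most $8/a^2$. Hence
$\int_a^{2a}\vartheta\le24\tau/a^2$ and
$\int_a^{2a}t\,\omega_\tau(t)\,dt\lesssim\tau a$. Summing over $j$ proves the
first claim.

Put $h(t)=K(-tv/2,tv/2)$ for a fixed unit vector $v$. The map $\pi$ changes
distances by at most $2\varepsilon$, so the integrand of \eqref{eq:radial} is
at most $\omega_{2\varepsilon}(|x-y|)$.
\end{proof}

The dimension enters in the next theorem. Let $N_L$ be the total dimension of
the spaces of homogeneous harmonic polynomials on $\R^m$ of degrees
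$2,\dots,L$. Recall that these spaces are mutually orthogonal in $L^2(\Sph)$
and that $N_L\asymp L^{m-1}$ for $L\ge2$. For $Z:C\to\R^p$, let $\alpha(Z)$
be the distance in $L^2(B')$ from $Z$ to the affine maps.

\begin{theorem}\label{th:flat}
Let $K$ be a monotone kernel, $\varepsilon\le\eta\le1$ and $q\in\{1,2\}$. Let
$Z:C\to\R^p$ satisfy $|Z|\lesssim1$ and
\begin{equation}\label{eq:hyp}
\ip{Z[\mu]}{Z[\nu]}=-\frac12\iint K\,d\mu\,d\nu+O(\eta\|\mu\|\|\nu\|)
\end{equation}
for all $\mu,\nu$ that annihilate the polynomials of degree less than $q$.
Let $0<r\le1/20$.
\begin{itemize}
\item[(a)] If $q=2$ and $p<m(m+1)/2$, then
$\alpha(Z)^2\lesssim\sqrt{r+\eta}+r^{-2m-4}\eta$.
\item[(b)] If $q=1$, $L\ge2$ and $p<N_L$, then
\[
\alpha(Z)^2\lesssim\sqrt{p(r+\eta)}+(L/r)^{m+4}\eta^{1/L}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In case (a) put $L=2$. Take a fixed smooth radial probability density
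supported in $B$, scale it to radius $r/(L+1)$, and let $\psi$ be the
convolution of $L+1$ copies. Then $\psi$ is radial and supported in $rB$. Put
$F=Z*\psi$, which is smooth near $B'$.

\emph{Step 1: $Z$ is close to $F$.}
For $x\in B'$ let $V(x)=Z(x)-F(x)=Z[\mu_x]$, where $\mu_x$ is the unit mass
at $x$ minus $\psi(x-y)\,dy$. This measure annihilates affine functions. The
product $\mu_x\otimes\mu_y$ has mass zero and variation at most $4$, and it
is supported on pairs whose distance is within $2r$ of $|x-y|$. So
\eqref{eq:hyp} gives
\[
|\ip{V(x)}{V(y)}|\lesssim\eta+\omega_{2r+2\varepsilon}(|x-y|).
\]
Let $\Sigma=\int_{B'}VV^T$, a $p\times p$ matrix. By $|V|\lesssim1$ and
Theorem~\ref{th:osc},
\begin{equation}\label{eq:rough}
\Bigl(\int_{B'}|V|^2\Bigr)^2=(\operatorname{tr}\Sigma)^2
\le p\operatorname{tr}(\Sigma^2)
=p\iint_{B'\times B'}\ip{V(x)}{V(y)}^2\lesssim p(r+\eta).
\end{equation}

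\emph{Step 2: inner products of derivatives of $F$.}
Let $P,R$ be homogeneous polynomials of degrees $i,j\in[q,L]$ and of norm at
most $1$ in $L^2(\Sph)$. The absolute values of their coefficients add up to
at most $c^L$. Indeed, their norms in $L^2([-1,1]^m)$ are at most $c^L$ by
homogeneity. They expand into at most $(L+1)^m$ products of normalized
Legendre polynomials, each with absolute coefficient sum at most $c^L$.
Putting each derivative on a different convolution factor of $\psi$, we
obtain
\[
\|P(\partial)\psi\|_\infty,\ \|R(\partial)\psi\|_\infty\le(cL/r)^{m+L}.
\]

For $x\in B'$, the measures with densities $(P(\partial)\psi)(x-\cdot)$ and
$(R(\partial)\psi)(x-\cdot)$ annihilate polynomials of degree less than $q$.
Apply \eqref{eq:hyp} to them and replace $K$ by $h$ using \eqref{eq:radial}.
With $H(z)=h(|z|)$, extended by zero, and $\kappa=-\frac12H*\psi*\psi$, this
yields
\[
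\bigl|\ip{P(\partial)F(x)}{R(\partial)F(x)}
-(-1)^i(PR)(\partial)\kappa(0)\bigr|\le\xi,
\qquad \xi:=(cL/r)^{2m+2L}\eta .
\]
The function $\kappa$ is radial. So $PR$ may be replaced here by its average
over the orthogonal group, which is $\ip PR_{\Sph}|z|^{i+j}$ for even $i+j$
and zero otherwise. Hence there are real numbers $M_q,\dots,M_L$, independent
of $x,P,R$, such that
\begin{equation}\label{eq:gram}
\bigl|\ip{P(\partial)F(x)}{R(\partial)F(x)}
-(-1)^{(i-j)/2}M_{(i+j)/2}\ip PR_{\Sph}\bigr|\le\xi ,
\end{equation}
where the subtracted term is read as zero for odd $i+j$.

In particular, every second partial derivative of $F$ has squared norm at
most $\max(M_2,0)+\xi$ on $B'$. Taylor's formula and \eqref{eq:rough} give
\begin{equation}\label{eq:alpha}
\alpha(Z)^2\lesssim\sqrt{p(r+\eta)}+\max(M_2,0)+\xi .
\end{equation}

\emph{Step 3: case (a).}
Let $P$ run over an $L^2(\Sph)$-orthonormal basis of the quadratic forms. The
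$m(m+1)/2$ vectors $P(\partial)F(0)\in\R^p$ are linearly dependent. By
\eqref{eq:gram} their singular Gram matrix differs from $M_2I$ by at most
$\xi$ in each entry. So $M_2\lesssim\xi$, and \eqref{eq:alpha} proves (a).

\emph{Step 4: case (b).}
Put $\xi'=4(N_L+L)\xi$ and note that
\[
(\xi')^{1/L}\lesssim(L/r)^{m+2}\eta^{1/L}.
\]
If $\xi'>1$, the claim follows from $\alpha(Z)\lesssim1$. Assume $\xi'\le1$.

Let $P$ run over orthonormal bases of the harmonics of degrees $2,\dots,L$.
The Gram matrix of the $N_L>p$ vectors $P(\partial)F(0)$ is singular. It
differs by at most $\xi$ in each entry from the diagonal matrix with entries
$M_{\deg P}$. So $M_j\le N_L\xi$ for some $j\in[2,L]$.

Write $b_j=|\partial_1^jF(0)|$. By \eqref{eq:gram} there is therefore a least
$\ell\in[2,L]$ with $b_\ell^2\le\xi'$. Applying \eqref{eq:gram} to
$(z_1^j,z_1^j)$ and to $(z_1^{j-1},z_1^{j+1})$ gives
\[
b_j^2\le b_{j-1}b_{j+1}+2\xi\qquad(2\le j<L).
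\]
For $2\le j<\ell$ we have $b_j^2>4L\xi$, and hence
$b_{j-1}b_{j+1}\ge(1-\frac1{2L})b_j^2>0$. Let $A=\max(1,b_1)$. Since
$\|\partial_1\psi\|_1\lesssim L/r$, we have $A\lesssim L/r$. For
$2\le j<\ell$ it follows that
\[
\frac{b_{j+1}}{b_j}\ge\Bigl(1-\frac1{2L}\Bigr)^{j-1}\frac{b_2}{b_1}
\ge\frac{b_2}{2A}.
\]
Thus $b_\ell\ge(b_2/(2A))^{\ell-1}$, which also holds if $\ell=2$. Therefore
\[
b_2^2\le4A^2(\xi')^{1/L}\lesssim(L/r)^{m+4}\eta^{1/L}.
\]
Finally $M_2\lesssim b_2^2+\xi$ by \eqref{eq:gram}, and
$\xi\le(\xi')^{1/L}$. Now \eqref{eq:alpha} proves (b).
\end{proof}

These estimates hold on average and away from the boundary. Trilateration
will carry their consequences to every pair. Call a pair \emph{medium} if its
length is in $[1/20,3/2]$.

\begin{theorem}\label{th:tri}
Let $Y:C\to\R^D$ and $\lambda,\gamma\ge0$. Suppose that
$|d'(e)^2-\lambda d(e)^2|\le\gamma$ for all medium pairs.
\begin{itemize}
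\item[(a)] Then $|d'(e)^2-\lambda d(e)^2|\lesssim\gamma$ for all pairs.
\item[(b)] If $\lambda=1$ and $\gamma$ is small enough in terms of $m$, then
after an isometry of $\R^D$ we have, for all $x\in C$,
\[
Y(x)=(x+U(x),Z(x))\in\R^m\times\R^{D-m},
\qquad |U|\lesssim\gamma,\quad|Z|^2\lesssim\gamma .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take regular $m$-simplices centred at $0$ with circumradii $0.1$, $0.25$ and
$0.4$, and move their vertices into $C$ by $\pi$. Their edges are medium. Let
$a_0,\dots,a_m$ be one of these simplices. Let $A$ and $A'$ be the matrices
with columns $a_i-a_0$ and $Y(a_i)-Y(a_0)$. As $\varepsilon$ is small,
$\|A^{-1}\|\lesssim1$.

Suppose first that $\lambda=1$, that $\gamma$ is small, and that the assumed
bound holds for all pairs in $\{a_0,\dots,a_m,x\}$. Put $v=Y(x)-Y(a_0)$.
Polarization gives
\[
A'^TA'=A^TA+O(\gamma),\qquad A'^Tv=A^T(x-a_0)+O(\gamma).
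\]
So $T=A'A^{-1}$ has $T^TT=I+O(\gamma)$. The linear isometry
$J=T(T^TT)^{-1/2}$ does not depend on $x$, and $J^Tv=x-a_0+O(\gamma)$. Since
$|v|^2=|x-a_0|^2+O(\gamma)$, Pythagoras' theorem yields
\begin{equation}\label{eq:tri}
Y(x)-Y(a_0)=J(x-a_0+U(x))+Z(x),
\end{equation}
where $|U(x)|\lesssim\gamma$, $|Z(x)|^2\lesssim\gamma$, and $Z(x)$ is
orthogonal to the range of $J$.

To prove (a), let $x,y\in C$. Vertices of different simplices are more than
$1/10$ apart. So each of $x,y$ is closer than $1/20$ to vertices of at most
one simplex, and some simplex is joined to both $x$ and $y$ by medium pairs
only. If $\lambda>0$ and $\gamma/\lambda$ is small, apply \eqref{eq:tri} to
$Y/\sqrt\lambda$ at $x$ and at $y$. Otherwise $\lambda\lesssim\gamma$, and
the triangle inequality through $Y(a_0)$ gives
$|Y(x)-Y(y)|^2\lesssim\gamma$. In both cases (a) follows.

By (a), we may use \eqref{eq:tri} with one simplex for all $x$, after
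multiplying $\gamma$ by a constant. This proves (b).
\end{proof}

We can now bound the distortion, uniformly in the target dimension.

\begin{theorem}\label{th:approx}
Every convergent map $Y$ of an $\varepsilon$-net into $\R^D$ satisfies
\[
\delta(Y)\lesssim D^{c_1}\,\varepsilon^{\,c_2D^{-1/(m-1)}} .
\]
\end{theorem}

\begin{proof}
Scale and translate $Y$ so that $\max d'=1$ and $|Y|\le1$. Then $K=d'^2$ is a
monotone kernel. By \eqref{eq:polar}, Theorem~\ref{th:flat}(b) applies to
$Z=Y$ with $\eta=\varepsilon$ and some $L\lesssim D^{1/(m-1)}$. The choice
$r=\varepsilon^{1/(2(m+4)L)}/20$ gives
\[
\alpha(Y)^2\lesssim(\sqrt D+L^{m+4})\,\varepsilon^{1/(4(m+4)L)} .
\]
It remains to show that $\delta(Y)\lesssim\tau$, where
$\tau=\sqrt{\alpha(Y)+\varepsilon}$. We may assume $\tau\le1/100$, so that
$2\varepsilon<\tau$.

Let $A$ be the linear part of the best affine approximation of $Y$. By the
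Cauchy--Schwarz inequality and \eqref{eq:radial},
\[
\iint_{B'\times B'}\bigl|h(|x-y|)-|A(x-y)|^2\bigr|\lesssim\tau^2 .
\]
Rotate $x$ and $y$ simultaneously, average over rotations, and use
\eqref{eq:radial} again. With $\lambda=\operatorname{tr}(A^TA)/m$ we get
\[
\iint_{B'\times B'}\bigl|K(x,y)-\lambda|x-y|^2\bigr|\lesssim\tau^2 .
\]
In particular $\lambda\lesssim1$.

Let $e$ be a medium pair of length $t$. The set of $(x,y)\in B'\times B'$
with $|x-y|\in[t-2\tau,t-\tau]$ has measure $\gtrsim\tau$. So it contains a
point at which the last integrand is $O(\tau)$. Applying $\pi$ gives a pair
$e^-$ with $d(e^-)<t$ and $\rho(e^-)=\lambda+O(\tau)$. The interval
$[t+\tau,t+2\tau]$ likewise gives $e^+$ with $d(e^+)>t$ and
$\rho(e^+)=\lambda+O(\tau)$. Since $Y$ is convergent,
$\rho(e)=\lambda+O(\tau)$. Theorem~\ref{th:tri}(a) now gives
$\delta(Y)\lesssim\tau$.
\end{proof}

\section{Exact Cluster Rigidity}\label{sec:exact}

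The maps of Theorem~\ref{th:bend} have arbitrarily small distortion, so a
small upper bound does not yet exclude anything like them. We therefore
divide the deviation from a similarity by its own size and analyse it again.
The cluster no longer needs to be ball-shaped.

\begin{definition}
A finite cluster $C\subset\R^m$ is \emph{$\varepsilon$-solid} if, after a
translation and a scaling, $C\cap B$ is an $\varepsilon$-net and any two
points of $C$ are joined by a chain of points of $C$ with steps at most
$1/2$.
\end{definition}

For example, take independent samples from a distribution whose support is
compact, connected and has nonempty interior. They almost surely become dense
in the support, so for every $\varepsilon>0$ they are eventually
$\varepsilon$-solid.

\begin{theorem}\label{th:exact}
For every $m\ge2$ there is $\varepsilon_m>0$ with the following property. If
$C\subset\R^m$ is $\varepsilon_m$-solid and $D<m(m+3)/2$, then every
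convergent map $Y:C\to\R^D$ is a similarity.
\end{theorem}

\begin{proof}
By adding zero coordinates we may take $D=m(m+3)/2-1$. First let $C$ be an
$\varepsilon$-net, and suppose that $Y$ is convergent but not a similarity.
We write $o(1)$ for quantities tending to $0$ as $\varepsilon\to0$, uniformly
in $C$ and $Y$.

\emph{Step 1: magnifying the deviation.}
By Theorem~\ref{th:approx}, $\delta(Y)=o(1)$. Normalize $\max d'=1$. The
minimizing $\lambda$ in the definition of $\delta(Y)$ satisfies
$4\lambda\ge1-\delta(Y)$. After dividing $Y$ by $\sqrt\lambda$ we have
\begin{equation}\label{eq:gamma}
\gamma:=\max_e|d'(e)^2-d(e)^2|
=\min_{\lambda\ge0}\max_e|d'(e)^2-\lambda d(e)^2|,
\end{equation}
with $\gamma>0$ and $\gamma=o(1)$. The function $K=(d'^2-d^2)/\gamma$ is a
monotone kernel, with $\theta=(\rho-1)/\gamma$.

By Theorem~\ref{th:tri}(b) we may write $Y=(\pi+U,Z)$ on $B$. A measure $\mu$
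that annihilates affine functions satisfies
$|\pi[\mu]|\le\varepsilon\|\mu\|$. For two such measures, \eqref{eq:polar}
gives
\begin{align*}
-\frac\gamma2\iint K\,d\mu\,d\nu
&=\ip{Y[\mu]}{Y[\nu]}-\ip{\pi[\mu]}{\pi[\nu]}\\
&=\ip{Z[\mu]}{Z[\nu]}
+O\bigl((\varepsilon\gamma+\gamma^2)\|\mu\|\|\nu\|\bigr).
\end{align*}
So $W=Z/\sqrt\gamma$ satisfies $|W|\lesssim1$ and \eqref{eq:hyp}, with $q=2$
and $\eta=\varepsilon+\gamma=o(1)$. Its values lie in a space of dimension
$D-m<m(m+1)/2$. Theorem~\ref{th:flat}(a) with $r=\eta^{1/(4m+8)}$ yields
$\alpha(W)=o(1)$.

\emph{Step 2: the deviation is nearly a scaling.}
Let $t$ be one of the numbers $0.8\cdot(2/3)^j$, $j=0,\dots,8$. If
$|x|\le1/100$ and $t\le|u|\le1.01t$, then $x$ and $x\pm u$ lie in $B'$.
Second differences of affine maps vanish, so the mean of
\[
|W(x-u)-2W(x)+W(x+u)|^2
\]
over these $(x,u)$ is $\lesssim\alpha(W)^2$. Fix $(x,u)$ at which this
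quantity is $o(1)$. Let $e_1,e_2,f$ be the images under $\pi$ of
$\{x-u,x\}$, $\{x,x+u\}$ and $\{x-u,x+u\}$. Apply \eqref{eq:hyp} with
$\mu=\nu$ having weights $1,-2,1$ at $x-u,x,x+u$. This gives
\[
2K(e_1)+2K(e_2)-K(f)=o(1).
\]
The three pairs have lengths $|u|,|u|,2|u|$ up to $2\varepsilon$, and
$|\theta|\lesssim1$ on them. Hence
\[
\bigl(\theta(e_1)-\theta(f)\bigr)+\bigl(\theta(e_2)-\theta(f)\bigr)=o(1).
\]
Both brackets are nonnegative, so both are $o(1)$. Every length in
$[1.1t,1.9t]$ lies strictly between $d(e_1)$ and $d(f)$. Thus $\theta$ has
oscillation $o(1)$ over the pairs of such lengths.

The nine intervals $[1.1t,1.9t]$ cover $[1/20,3/2]$. Consecutive ones overlap
in an interval of fixed positive length, which contains the length of some
pair when $\varepsilon$ is small. So $\theta$ has oscillation $o(1)$ over all
medium pairs. Let $\lambda$ be the value of $\rho$ at one of them. Then
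\[
|d'(e)^2-\lambda d(e)^2|=\gamma\cdot o(1)
\]
for all medium pairs, and by Theorem~\ref{th:tri}(a) for all pairs. This
contradicts \eqref{eq:gamma} once $\varepsilon$ is at most some
$\varepsilon_m$.

\emph{Step 3: from the ball to the whole cluster.}
Now let $C$ be $\varepsilon_m$-solid. By Steps 1 and 2 we may scale $Y$ so
that it is an isometry on $C\cap B$. Let $a_0,\dots,a_m$ be the smallest
simplex in the proof of Theorem~\ref{th:tri}. The argument for
\eqref{eq:tri}, with $\gamma=0$, shows that
\begin{equation}\label{eq:iso}
Y(x)=Y(a_0)+J(x-a_0)
\end{equation}
for every $x\in C$ whose distances to $a_0,\dots,a_m$ are preserved.

Add the points of $C\setminus B$ in order of increasing norm. Suppose that
\eqref{eq:iso} holds on the set $C'\supseteq C\cap B$ obtained so far, and
let $R$ be the largest norm in $C'$. By the chain condition the next point
$x$ has $1<|x|\le R+1/2$. So its distances to the $a_i$ lie in
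$[0.89,R+0.61]$. The set $C'$ has a pair of length below $1/2$. It also has a
pair of length at least $R+0.99$, formed by a point of norm $R$ and a net
point near the opposite pole of $B$. Both pairs have $\rho=1$. Convergence
forces $\rho(\{x,a_i\})=1$ for all $i$, so \eqref{eq:iso} holds at $x$. By
induction it holds on $C$.
\end{proof}

We return to the whole procedure of \cite{Source}: a transformation that may
leave Euclidean space, followed by the addition of a constant.

\begin{theorem}\label{th:clust}
Let $\Gamma$ be a partition of a finite set $S\subset\R^m$ into clusters of
at least two points.
\begin{itemize}
\item[(a)] Let $d'$ be a discrete convergent consistency transform of $d$,
not necessarily Euclidean, and let $\Delta\ge0$. Suppose that the distances
$\sqrt{d'^2+\Delta}$ between distinct points are realized in $\R^D$ with
$D<m(m+3)/2$. If $C\in\Gamma$ is $\varepsilon_m$-solid, then $\Delta=0$ and
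$d'$ is proportional to $d$ on $C$.
\item[(b)] Some consistency transform realized in $\R^{m(m+3)/2}$ is strictly
convergent on every cluster and preserves variational separation. If each
cluster has a unique closest pair, it also does not decrease the lowest
distance, and it preserves residual separation.
\end{itemize}
\end{theorem}

\begin{proof}
(a) On $C$ the realization has $\rho=d'^2/d^2+\Delta/d^2$. It is convergent,
so $\rho$ is constant by Theorem~\ref{th:exact}. If $\Delta>0$, then $\rho$
would differ on pairs of different lengths. So $\Delta=0$.

(b) Apply Theorem~\ref{th:bend} to each cluster and translate the images so
far apart that no distance between clusters decreases. The value of $Q$ does
not increase. A unique closest pair of a cluster has the largest $\rho$,
namely $1$, and remains closest in its cluster. So in that case $\sigma$ does
not decrease. The respective separation thresholds therefore do not increase.
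\end{proof}

\section{Visible Cluster Bending}\label{sec:visible}

By Theorem~\ref{th:approx}, the bending available in dimension $m(m+3)/2$
becomes slight when the cluster is dense. We now find the dimension in which
it can stay bounded away from zero. Put $\Lambda_n=\log n/\log\log n$.

\begin{theorem}\label{th:visible}
Let $C$ consist of $n$ independent uniform points of $B$. With probability
tending to $1$ as $n\to\infty$, both of the following hold.
\begin{itemize}
\item[(a)] Every convergent map of $C$ into $\R^D$ with
$D\le c_3\Lambda_n^{m-1}$ has distortion at most $1/\log n$.
\item[(b)] Some strictly convergent map of $C$ into $\R^D$ with
$D\le c_4\Lambda_n^{m-1}$ has distortion at least $c_5$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $\varepsilon=n^{-1/(2m)}$. Cover $B$ by $O(\sqrt n)$ balls of radius
$\varepsilon/2$ centred in $B$. Each has probability $\gtrsim n^{-1/2}$, so
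with probability tending to $1$ all of them are hit and $C$ is an
$\varepsilon$-net. For $c_3\le1$, Theorem~\ref{th:approx} then gives
\[
\delta(Y)\lesssim(\log n)^{\,c_1(m-1)-c_2c_3^{-1/(m-1)}/(2m)} .
\]
Choose $c_3$ so that the exponent is at most $-2$.

(b) If $e\ne f$, then $e$ has an endpoint outside $f$. Given all the other
points, the event $|d(e)^2-d(f)^2|\le n^{-10}$ confines that endpoint to a
spherical shell of thickness $O(n^{-5})$. By a union bound over at most $n^4$
choices, with probability tending to $1$ all squared lengths differ by more
than $n^{-10}$.

Map $x\in B$ to the function $\Phi(x):v\mapsto\exp(i\ip xv)$ in the complex
space $L^2(\Sph)$, regarded as a real Hilbert space. Put
$s_j=\int_\Sph v_1^{2j}$, a decreasing sequence. Then
$\|\Phi(x)-\Phi(y)\|^2=g(|x-y|^2)$, where
\[
g(w)=2-2\int_\Sph\cos(\sqrt w\,v_1)
=2\sum_{j\ge1}\frac{(-1)^{j-1}s_jw^j}{(2j)!}.
\]
For $0<w\le4$ we have
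\begin{equation}\label{eq:slopes}
g'(w)\ge\frac{\sin2}{2}\,s_1,\qquad
\Bigl(\frac{g(w)}w\Bigr)'\le-\frac{s_2}{12}+\frac{s_3w}{180}
\le-\frac{s_2}{20}.
\end{equation}
The first bound uses $\sin t/t\ge(\sin2)/2$ for $0<|t|\le2$. The second holds
because the differentiated series alternates with decreasing terms.

Let $L$ be least with $L!\ge n^{11}$, so that $L\lesssim\Lambda_n$. Define
\[
Y(x):\ v\mapsto\sum_{j=0}^L\frac{(i\ip xv)^j}{j!}.
\]
These functions lie in the space of complex polynomials of degree at most $L$
restricted to $\Sph$, whose real dimension is
$2(N_L+m+1)\lesssim\Lambda_n^{m-1}$. The remainder of the Taylor polynomial
of $\exp(it)$ of degree $L$ has derivative at most $1/L!$ in modulus on
$[-1,1]$. So $\Phi-Y$ is $n^{-11}$-Lipschitz on $B$, and
\[
d'(e)^2=g(d(e)^2)+O(n^{-11}),\qquad
\rho(e)=\frac{g(d(e)^2)}{d(e)^2}+O(n^{-11}).
\]
By \eqref{eq:slopes} and the gaps between squared lengths, $Y$ is injective
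and strictly convergent for large $n$.

The net $C$ has pairs with lengths tending to $1$ and to $2$. Their values of
$\rho$ differ by $\gtrsim1$ by \eqref{eq:slopes}, while
$\max d'^2\lesssim1$. Hence $\delta(Y)\gtrsim1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Discrete clusters do have the extra freedom expected in \cite{Source}, but a
dense cluster gains none of it until the dimension is quadratic in $m$. A
dense planar cluster is rigid in $\R^2$, $\R^3$ and $\R^4$, and it bends in
$\R^5$. For $m=10$ the first dimension that helps is $65$. By
Theorem~\ref{th:clust}, this holds however wide the gaps are and whatever
additive constant is used.

This matters when consistency transformations are used to produce new
labelled test data, as proposed in \cite{Continuous,Wide}. Below the
threshold a convergent transformation can only move and rescale each solid
cluster. To change the shape of a large uniform cluster noticeably, the
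dimension must grow with the number of points, though only
polylogarithmically.

Exact rigidity does not rely on coincidences such as equal distances or
collinear points, since it holds for random samples. This separates
convergent maps from maps that only preserve the order of distances: if all
distances differ, every small perturbation preserves their order. Some
condition on the cluster is necessary, however. Any image of $m+1$ points
spans at most $m$ dimensions, so by Theorem~\ref{th:bend} a simplex with
unequal edges bends within $\R^m$.

\section{Conclusions}\label{sec:conclusions}

For $m\ge2$, a sufficiently dense connected finite cluster in $\R^m$ has a
convergent Euclidean image other than a scaled copy if and only if the target
dimension is at least $m(m+3)/2$. For $n$ uniform points of a ball,
distortion bounded away from zero first becomes possible in dimension of
order $(\log n/\log\log n)^{m-1}$.

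Two questions remain open. An $\varepsilon_m$-net has at least exponentially
many points in $m$, and we do not know whether polynomially many random
points are already rigid below the threshold. We also do not know whether the
threshold is the same for the transformation of \cite{Wide}, which compares
only pairs with a common point.

\end{document}
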